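# Counterfactual Fairness when the Protected Attribute Is Never Observed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Checking a predictor for counterfactual fairness requires knowing how a person's features would change with their protected attribute. That attribute is often missing from every available dataset. We show that one continuous instrumental variable can replace it. We consider monotone structural causal models with hidden confounding among the features and a hidden protected attribute that takes finitely many values and may affect every feature. Suppose that the groups respond differently to the instrument and that no feature is a child of all other observed variables. Then, for a generic noise distribution, the observed law determines the group proportions, all counterfactual maps between groups, and hence the set of fair predictors. No labels, proxies, additive errors or conditional independences are used. A converse gives a complete graphical criterion. We also show that the group densities are, generically, the roots of a polynomial built from finitely many derivatives of the observed density.

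**Keywords:** Counterfactual Fairness, Hidden Confounding, Instrumental Variables, Nonparametric Mixtures

## 1. Introduction

Organisations that must avoid discrimination are often not allowed to record the attributes concerned. They then have to judge the fairness of a predictor without knowing the group of a single individual.

As a toy example, suppose that an insurer runs a treadmill test at a randomly chosen incline $Z$. It records the heart rate $X_1$ and the subsequent recovery time $X_2$. Both depend on sex $A$ and on health $H$, neither of which is recorded:

$$Z\to X_1\to X_2,\qquad X_1\leftarrow A\to X_2,\qquad X_1\leftarrow H\to X_2. \tag{1}$$

Would a premium computed from $(Z,X_1,X_2)$ change if the applicant were of the other sex?

Braun, Peña and Daoud (2026a) answer this when $A$ is observed. Under monotone mechanisms, hidden confounding among the features does not affect counterfactuals in $A$ (their Theorem 8). When $A$ is hidden, they use an instrument to extract a noise variable that $A$ does not affect (their Proposition 9). This yields some fair predictors, but it does not identify counterfactuals in $A$ or audit a given predictor. It also fails when $A$ affects both features, as in (1) (their Remark 10).

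We show that the counterfactuals themselves can be recovered. Varying $Z$ moves each group's distribution along its own vector field. The data are a superposition of these moving layers, and the layers can be separated. Our contributions are the following.

1. We identify the counterfactual maps of a finite attribute that is never observed (Theorem 9). Only the noise density needs to be generic.
2. We determine exactly which causal graphs permit this (Theorem 10 and Corollary 11).
3. We prove that the group densities satisfy a local identification formula, whose validity can be checked from the observed density (Theorem 12).

Section 2 sets up the model and Section 3 discusses earlier work. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in Appendix A.

## 2. Background

We observe $W=(Z,X)\in\mathbb R\times\mathbb R^n$, where $Z$ is the instrument and the features $X_1,\dots,X_n$ are in causal order. Smooth means $C^\infty$.

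**Definition 1 (Model)** *A model with $K$ groups is a structural causal model*

$$X_i=f_{A,i}(U_i,\mathrm{Pa}_i),\qquad \mathrm{Pa}_i\subseteq\{Z,X_1,\dots,X_{i-1}\},$$

*in which $A$, $Z$ and $U=(U_1,\dots,U_n)$ are mutually independent. The hidden attribute $A$ takes the values $1,\dots,K$ with probabilities $\pi_a>0$. The support of $Z$ is $\mathbb R$, and $U$ has a smooth positive density $c$. Each $f_{a,i}$ is smooth and, in its first argument, is a bijection of $\mathbb R$ with positive derivative.*

Dependence among the $U_i$ represents hidden confounding. An arrow in the causal graph permits a dependence but does not force it. If the arrow $A\to X_i$ is absent, $f_{a,i}$ is the same for all $a$.

Solving the equations gives $X=F_A(Z,U)$, where $F_a(z,\cdot)$ is an increasing triangular diffeomorphism. Write $\Phi_a(z,\cdot)$ for its inverse. Its $i$th component $\varphi_{a,i}$ depends only on $X_i$ and $\mathrm{Pa}_i$. The density of $X$ given $Z$ is

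$$p=\sum_{a=1}^K q_a,\qquad q_a=\pi_aJ_a\,(c\circ\Phi_a),\qquad J_a=\prod_{i=1}^n\partial_{x_i}\varphi_{a,i}. \tag{2}$$

We call the $q_a$ the *group densities*.

**Definition 2 (Counterfactual Fairness)** *The counterfactual map from group $a$ to group $b$ is*

$$T_{ab}(z,x)=\big(z,F_b(z,\Phi_a(z,x))\big).$$

*A predictor $h(W)$ is counterfactually fair if $h\circ T_{ab}=h$ for all $a,b$. With $A'$ an independent copy of $A$, its unfairness score is*

$$\mathrm{UF}(h)=\mathbb E\big[(h(W)-h(T_{AA'}W))^2\big].$$

This is the definition of Kusner et al. (2017) for invertible mechanisms. The score is the population version of the one used by Braun et al. (2026a).

**Definition 3 (Equivalence)** *Two models are observationally equivalent if they give $W$ the same law. They are counterfactually equivalent if, in addition, they have the same $q_a$ and $T_{ab}$ after relabelling the groups.*

Counterfactually equivalent models agree on the joint law of $A$ and all counterfactuals in $A$. Relabelling is unavoidable, and it affects neither fairness nor UF.

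**Definition 4 (Response)** *The response of group $a$ to the instrument is*

$$v_a(z,x)=(\partial_zF_a)(z,\Phi_a(z,x))=-(D_x\Phi_a)^{-1}\partial_z\Phi_a .$$

Thus $v_a(z,x)$ is the rate at which the features of a member of group $a$ change with the instrument.

## 3. Related Work

Monotone and triangular mechanisms are a standard route to counterfactual identification (Imbens and Newey, 2009; Nasr-Esfahany et al., 2023; Braun et al., 2026a,b). Braun, Daoud and Peña (2026c) study what covariate heterogeneity identifies without monotonicity. In these identification results, the variable intervened on is observed. For a hidden protected attribute, Kallus et al. (2022) use proxies and an auxiliary labelled dataset, and find that common disparity measures are in general only partially identified.

Equation (2) is a nonparametric mixture. Existing identification results use conditionally independent measurements (Hall and Zhou, 2003; Allman et al., 2009), proxies (Saha et al., 2026), or a covariate that changes the weights but not the components (Henry et al., 2014). None of these is available here.

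The closest work is that of Kitamura and Laage (2018). They identify mixtures of regressions with additive errors when the regression functions are not parallel, and they also treat additive models with instruments. Assumption 6 below is the analogue of their non-parallel condition. Their proofs use Fourier and Laplace transforms, because the covariate translates each component. Our instrument deforms each component in an unknown nonlinear way. The results are not nested, since they need no genericity and allow a single outcome.

The proofs borrow several ideas. Cancelling superimposed moving layers by a product of transport operators is due to Shizawa and Mase (1990), for constant velocities. Our variable-coefficient version uses a standard filtration argument (Coutinho, 1995). Exploiting algebraic independence through derivations is classical (Ax, 1971). Differential algebra has also long been used for parametric identifiability (Ljung and Glad, 1994).

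## 4. Counterfactual Fairness with a Hidden Protected Attribute

### 4.1. Identification of the Counterfactuals

We make two assumptions.

**Assumption 5 (Exclusion)** *No feature has all other observed variables as parents. Equivalently, $\mathrm{Pa}_n\ne\{Z,X_1,\dots,X_{n-1}\}$.*

One missing arrow into the last feature suffices. In (1), this is the usual exclusion restriction.

**Assumption 6 (Distinct Responses)** *Put $v_0=0$. At no point do two of the functions $v_0,v_1,\dots,v_K$ have the same Taylor series.*

For real-analytic mechanisms, this says only that $v_1,\dots,v_K$ are distinct nonzero functions. The responses may cross, and they may vanish at some points.

Some condition on the noise is also needed, as Example 2 will show.

**Definition 7 (Generic Noise)** *Fix the mechanisms. The density $c$ is generic if the following holds for all finite sets $\mathcal W\subset\mathbb R^{n+1}$ and $\mathcal U\subset\mathbb R^n$. After finitely many members are discarded, the family $(\partial^\gamma c(u))_{u\in\mathcal U,\,\gamma\in\mathbb N_0^n}$ is algebraically independent over the field generated by all derivatives of the $\varphi_{a,i}$ at the points of $\mathcal W$.*

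This property is typical in both the topological and the probabilistic sense.

**Proposition 8** *Fix any mechanisms. The non-generic densities form a meagre subset of the smooth positive densities, in the topology of locally uniform convergence of all derivatives.*

*Moreover, let $c_0$ be any smooth positive density and let $\varepsilon>0$. Let $g_1,g_2,\dots$ enumerate the functions $u^\gamma e^{-|u|^2}$, and let the $\lambda_j$ be independent and uniform on $|\lambda_j|\le\varepsilon 2^{-j}/\|g_j\|_{C^j}$. Then the density proportional to $c_0\exp(\sum_j\lambda_jg_j)$ is generic with probability one.*

Our main result is the following.

**Theorem 9** *Let $\mathcal M$ have $K$ groups, satisfy Assumptions 5 and 6, and have generic noise. Let $\widetilde{\mathcal M}$ be any observationally equivalent model with the same causal order and at most $K$ groups that satisfies Assumption 5. Then $\widetilde{\mathcal M}$ has exactly $K$ groups, and after relabelling them:*

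*(i) $\tilde\pi_a=\pi_a$ and $\tilde T_{ab}=T_{ab}$ for all $a,b$. In particular, the two models have the same counterfactually fair predictors.*

*(ii) If $K=2$, or some $\pi_a>1/2$, or all $v_a$ are constant, then the models are counterfactually equivalent. In particular, they give every predictor the same unfairness score.*

The alternative model need not be generic, need not satisfy Assumption 6, and need not have the same graph. The analyst therefore does not have to know which features $A$ affects, or which arrow is missing.

**Auditing and Training without Labels** Fit the observed law with a mixture of $K$ monotone causal flows that share a learned latent density and respect Assumption 5. By Theorem 9, every exact fit has the true counterfactual maps. Fairness can then be checked or imposed using the fitted maps. In the cases of part (ii), UF is identified as well. If a prediction target is observed together with $W$, so is the whole trade-off between prediction error and unfairness.

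### 4.2. A Converse and a Complete Graphical Criterion

We say that $A$ *has an effect* if some $T_{ab}$ is not the identity.

**Theorem 10** *Let $\mathcal M$ be any model in which $A$ has an effect. Suppose that $v_1=\dots=v_K$, or that Assumption 5 fails. Then there is an observationally equivalent model, with the same graph and the same $K$, whose counterfactual maps differ under every relabelling. The two models give some bounded predictor different unfairness scores.*

**Corollary 11** *Fix a graph and $K\ge2$, and consider two conditions:*

*(a) no feature is a child of all other observed variables;*

*(b) some child of $A$ is a descendant of $Z$.*

*If both hold, then Theorem 9 applies, for generic noise, to all real-analytic mechanisms whose first derivatives at the origin avoid a proper algebraic set. If either fails, then the counterfactual maps are unidentified in every model on the graph in which $A$ has an effect.*

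For a binary attribute, the two theorems also give an exact condition on the mechanisms. Suppose that these are real-analytic, both groups respond to $Z$, $A$ has an effect, and the noise is generic. Then counterfactuals are identified among models on the given graph **if and only if** Assumption 5 holds and $v_1\not\equiv v_2$.

### 4.3. A Local Identification Formula

Genericity cannot be checked from data. The next result replaces it with a condition on finitely many derivatives of $p$. It also recovers the group densities for every $K$, without the side conditions of Theorem 9(ii).

The *local parameters* of a model at $w$ are the non-constant Taylor coefficients of the $\varphi_{a,i}$ at $w$, together with the Taylor coefficients of each $\pi_ac$ at $\Phi_a(w)$. A mechanism shared by all groups is counted once. By (2), each derivative of $p$ at $w$ is a polynomial in the local parameters.

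**Theorem 12** *Fix $K\ge 2$ and a graph satisfying (a) and (b). There are $N<\infty$ and integer polynomials $C_0[p],\dots,C_K[p]$ in the derivatives of $p$ of order at most $N$ such that, in every $K$-group model on this graph and at every $w$,*

$$\sum_{j=0}^K C_j[p](w)\,y^j=C_K[p](w)\prod_{a=1}^K\big(y-q_a(w)\big). \tag{3}$$

*Call $w$ regular if $C_K[p](w)\neq0$ and the left side has simple roots. Then:*

*(i) $w$ is regular unless a fixed nonzero polynomial in the local parameters vanishes.*

*(ii) Suppose that the mechanisms and $c$ are real-analytic and that one regular point exists. Then every observationally equivalent $K$-group model on the graph is counterfactually equivalent to the given one.*

*(iii) Suppose that $Z$ has a smooth positive density and that $w$ is regular. For every $\epsilon>0$, the unordered probabilities $P(A=a\mid W=w)$ can be estimated from $m$ independent observations of $W$ with error $O_P(m^{-1/2+\epsilon})$.*

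The proof gives no useful bound on $N$. Part (iii) therefore shows which rate is attainable, but does not provide a practical estimator.

## 5. Examples

All three examples use graph (1) or a subgraph of it.

**Example 1: $A$ Affects Every Feature** Let $K=2$ and

$$X_1=\beta_AZ+\mu_A+U_1,\qquad X_2=f_{A,2}(U_2,X_1),$$

where $\beta_1,\beta_2$ are distinct and nonzero. Assumption 6 holds for any $f_{a,2}$. For generic noise, Theorem 9 identifies all counterfactuals and unfairness scores. The analyst need not know that the first equation is linear.

The map $T_{12}$ shifts $x_1$ by $\Delta(z)=(\beta_2-\beta_1)z+\mu_2-\mu_1$. Where $\Delta(z)\ne0$, each orbit of $T_{12}$ meets the strip $0\le x_1/\Delta(z)<1$ exactly once. That point is an identified fair representation which uses both features, and every fair predictor is a function of it.

**Example 2: Confounding Helps** Remove the arrow $A\to X_2$ from Example 1, and let $U_1$ and $U_2$ be independent. Then $p=p(x_1\mid z)\,p(x_2\mid x_1)$. Conditional quantile functions reproduce this law in a model where $A$ has no effect. So without hidden confounding the counterfactuals are not identified. By Proposition 8, they become identified almost surely after an arbitrarily small random tilt of the noise density.

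**Example 3: $A$ Acts through a Scalar Noise Term** Suppose that $A$ enters only through the noise of $X_1$, as in Figure 2 of Braun et al. (2026a). Then all responses coincide, and Theorem 10 shows that counterfactuals in $A$ cannot be recovered. A hidden attribute is revealed only if it modifies the effect of the instrument.

## 6. Conclusion

An instrument can identify the counterfactuals of a protected attribute that was never measured, even if that attribute affects all features and the features are confounded. The graphs in which this is possible have a simple complete description.

The results concern smooth monotone models, a continuous instrument, and an exogenous attribute with a known finite number of values. That the hidden groups are the protected groups is a modelling assumption. Theorem 9 makes no claim about particular noise laws such as the Gaussian. Continuous attributes, discrete instruments and practical estimators are not treated here.

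## Appendix A. Technical Proofs

### A.1. Two Elementary Lemmas

**Lemma 13** *Let $g_1,\dots,g_K$ be smooth maps on $\mathbb R^{n+1}$ whose Taylor series are pairwise distinct at every point. Let $\tilde g_1,\dots,\tilde g_{\tilde K}$ be smooth, with $\tilde K\le K$. Suppose that, at each point of a dense set, every $g_a$ has the same Taylor series as some $\tilde g_b$. Then $\tilde K=K$, and $\tilde g_a=g_a$ after one global relabelling.*

**Proof** Considering one point of the dense set gives $\tilde K=K$. For each permutation $\sigma$, take the set of points at which $\tilde g_{\sigma(a)}$ and $g_a$ have the same series for all $a$. These finitely many sets are closed and disjoint. Their union is dense, so it is $\mathbb R^{n+1}$. By connectedness, one of them is the whole space. ∎

**Lemma 14** *An increasing triangular diffeomorphism $T$ of $\mathbb R^n$ that preserves a finite Borel measure $\mu$ is the identity $\mu$-almost everywhere.*

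**Proof** By Poincaré recurrence, almost every $x$ is a subsequential limit of $T^kx$. The first coordinates of this orbit form a monotone sequence, so they are constant. The second coordinates then evolve under one fixed increasing map, so they too are constant. Continue by induction. ∎

### A.2. Algebraic Tools

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $R=\mathbb K[[t_0,\dots,t_n]]$. Vector fields have coefficients in $R$. We write $\sigma_B$ for the principal symbol of a differential operator $B$, so that $\sigma_\eta(d\psi)=\eta\psi$ for a vector field $\eta$.

**Lemma 15** *Let $\mathcal B\subseteq R$ be an infinite-dimensional $\mathbb K$-subalgebra. Fix a nonzero differential operator $B$, series $\alpha_1,\dots,\alpha_L$, and vector fields $\eta_1,\dots,\eta_L$. Suppose that every $h$ in some subspace of finite codimension in $\mathcal B$ admits a decomposition*

$$Bh=\sum_l\alpha_lh_l,\qquad \eta_lh_l=0 .$$

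*Then $\sigma_B(d\psi)\prod_l\eta_l\psi=0$ for every $\psi\in\mathcal B$.*

**Proof** We may assume that all $\alpha_l$ and $\eta_l$ are nonzero. Let $\mathcal D$ be the ring of differential operators over the fraction field $\mathbb F$ of $R$, and let $\mathcal D_j$ consist of those of order at most $j$. The operator $P_l=\eta_l-(\eta_l\alpha_l)/\alpha_l$ kills $\alpha_lh_l$.

We first construct a common left multiple $Q$ of the $P_l$ whose symbol is a power of $\prod_l\sigma_{\eta_l}$. If $L=0$, take $Q=1$. Otherwise let $E=\bigoplus_l\mathcal D/\mathcal DP_l$, let $E_j$ be the image of $\bigoplus_l\mathcal D_j$, and put $\mathbf e=(1,\dots,1)\in E_0$ and $P=\eta_1\cdots\eta_L$.

For $D\in\mathcal D_j$, the operators $PD$ and $(\prod_{k\ne l}\eta_k)DP_l$ differ by an operator of order at most $j+L-1$. Hence

$$PE_j\subseteq E_{j+L-1}.$$

The graded module of $E$ is finitely generated over the Noetherian ring $\operatorname{gr}\mathcal D=\mathbb F[\zeta_0,\dots,\zeta_n]$. Therefore so is its submodule $\bigoplus_j(\mathcal D\mathbf e\cap E_j)/(\mathcal D\mathbf e\cap E_{j-1})$. Lift finitely many homogeneous generators to elements $B_\nu\mathbf e$, and choose $s$ greater than the order of every $B_\nu$. Induction on $j$ gives

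$$\mathcal D\mathbf e\cap E_j\subseteq\sum_\nu\mathcal D_jB_\nu\mathbf e\subseteq\mathcal D_{j+s-1}\mathbf e .$$

Since $P^s\mathbf e\in E_{s(L-1)}$, we obtain $P^s\mathbf e=Q'\mathbf e$ with $Q'\in\mathcal D_{sL-1}$. Then $Q=P^s-Q'$ lies in every $\mathcal DP_l$ and has symbol $\sigma_P^s$.

Now $QB$ vanishes on a subspace of finite codimension in $\mathcal B$, so it has finite rank on $\mathcal B$ as a $\mathbb K$-linear map. Since $\psi\mathcal B\subseteq\mathcal B$, taking a commutator with multiplication by $\psi$ preserves this property. After $k=\operatorname{ord}(QB)$ commutators, we obtain multiplication by

$$k!\,\sigma_B(d\psi)\Big(\prod_l\eta_l\psi\Big)^s.$$

Multiplication by a nonzero element of $\mathbb F$ is injective, and $\mathcal B$ is infinite-dimensional. So this element is zero. ∎

**Derivations** A derivation of $\mathbb K$ is an additive map $\delta:\mathbb K\to\mathbb K$ satisfying the Leibniz rule. Derivations form a $\mathbb K$-vector space. We use the following standard fact (Lang, 2002, Chapter VIII, §5). If a family is algebraically independent over a subfield, then there is a derivation that vanishes on the subfield and takes any prescribed values on the family.

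We let $\delta$ act on power series coefficient by coefficient. It then obeys the Leibniz rule and commutes with partial derivatives. If $\Psi=(\psi_i)$ has no constant term, then

$$\delta(\rho\circ\Psi)=(\delta\rho)\circ\Psi+\sum_i(\partial_i\rho\circ\Psi)\,\delta\psi_i. \tag{4}$$

To see this, apply the ring homomorphism $y\mapsto y+\epsilon\,\delta y$, with $\epsilon^2=0$, to all coefficients. Consequently, if $q=J\,(\rho\circ\Psi)$ with $J=\prod_{i=1}^n\partial_i\psi_i$ invertible, then

$$\delta q=J\,(\delta\rho)\circ\Psi+\sum_{i=1}^n\Big[\frac{q}{\partial_i\psi_i}\,\partial_i\delta\psi_i+J\,(\partial_i\rho\circ\Psi)\,\delta\psi_i\Big]. \tag{5}$$

**Negligible Families** When working at a point $w$, we identify smooth functions with their Taylor series at $w$. The variable $t_0$ corresponds to $z$, and $t_i$ to $x_i$. Write $\Psi_a=(\psi_{a,i})_i$ for the series of $\Phi_a-\Phi_a(w)$, and put $\xi_a=\partial_z+v_a\cdot\nabla_x$. Then $(t_0,\Psi_a)$ is a formal coordinate system, in which $\xi_a$ is the derivative in the first coordinate.

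Call a vector field $\eta$ *$a$-transverse* if $\eta\Psi_a\neq0$. For any vector of series $v$,

$$(\partial_z+v\cdot\nabla_x)\Psi_a=D_x\Psi_a\,(v-v_a). \tag{6}$$

Under Assumption 6, therefore, all coordinate fields and all $\xi_b$ with $b\ne a$ are $a$-transverse.

Let $\delta$ range over a set of derivations. Call a family of series $y(\delta)$ *$a$-negligible* if

$$y(\delta)=\sum_{l=1}^L\alpha_lh_l(\delta),\qquad \eta_lh_l(\delta)=0,$$

where the $\alpha_l$ and the $a$-transverse fields $\eta_l$ do not depend on $\delta$. Such families are closed under addition and under multiplication by fixed series.

**Lemma 16** *Suppose that $\delta\rho$ ranges over a subspace of finite codimension in the power series in $n$ variables. If $\alpha\neq0$, then $\alpha\,(\delta\rho)\circ\Psi_a$ is not $a$-negligible.*

**Proof** Otherwise Lemma 15 applies with $B=\alpha$ and with $\mathcal B$ the algebra of series in $\Psi_a$. It shows that every $\psi\in\mathcal B$ is killed by some $\eta_l$. But each $\eta_l$ kills only a proper subspace of $\mathcal B$, and finitely many proper subspaces cannot cover it. ∎

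Write $\hat c_u$ for the Taylor series of $c$ at $u$.

**Lemma 17** *Let $c$ be generic, let $\mathcal W$ and $\mathcal U$ be finite, and let $u\in\mathcal U$. Let $\mathfrak D(\mathcal W,\mathcal U,u)$ be the space of derivations of $\mathbb R$ that kill*

- *all derivatives of the $\varphi_{a,i}$ at the points of $\mathcal W$,*
- *all Taylor coefficients of $c$ at the points of $\mathcal U\setminus\{u\}$, and*
- *all $\pi_a$ and $\tilde\pi_a$.*

*Then $\{\delta\hat c_u:\delta\in\mathfrak D(\mathcal W,\mathcal U,u)\}$ has finite codimension.*

**Proof** Consider the derivations that kill the field in Definition 7 and the retained derivatives of $c$ at $\mathcal U\setminus\{u\}$. They take arbitrary values on the retained derivatives at $u$, which are all but finitely many. The remaining requirements are finitely many linear conditions on $\delta$. ∎

### A.3. Proof of Proposition 8

A *configuration* consists of a finite tuple $\mathcal W$, a finite tuple $\mathcal U$ of distinct points, and a scale $\kappa>0$. Let $d$ be its number of real coordinates.

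A *system* specifies the lengths of the two tuples and $d+1$ integer polynomials $P_1,\dots,P_{d+1}$. Their variables stand for derivatives of the $\varphi_{a,i}$ at $\mathcal W$ and derivatives of $\kappa c$ at $\mathcal U$. A configuration *solves* the system if all $P_j$ vanish there and their Jacobian with respect to the second group of variables has rank $d+1$. There are countably many systems. Whether a system has a solution is unchanged when $c$ is rescaled.

Suppose that $c$ is not generic. Then, for some $\mathcal W$ and $\mathcal U$, a maximal algebraically independent subfamily in Definition 7 omits infinitely many members. Choose $d+1$ of these. Take their minimal polynomials over the field generated by the subfamily and the derivatives of the mechanisms, and clear denominators. The resulting system is solved with $\kappa=1$, since its Jacobian in the chosen members is diagonal and nonsingular. It therefore suffices to treat one system at a time.

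Fix a system, involving derivatives up to order $N$. By Hermite interpolation there is a $k$ such that combinations of $g_1,\dots,g_k$ realise arbitrary derivatives up to order $N$ at any $|\mathcal U|$ distinct points. For a smooth positive function $c_1$, put

$$c_\lambda=c_1\exp\Big(\sum_{j\le k}\lambda_jg_j\Big).$$

At each configuration, the map from $\lambda$ to the relevant derivatives of $\kappa c_\lambda$ is a submersion. So the pairs (configuration, $\lambda$) that solve the system form a manifold of dimension $d+k-(d+1)=k-1$. Its projection to $\mathbb R^k$ is Lebesgue-null.

The set of densities for which the system has a solution is a countable union of closed sets. To see this, restrict the configuration to compact sets and bound a Jacobian minor away from zero. In particular, this set is measurable. Conditioning on $(\lambda_j)_{j>k}$ shows that it has probability zero under the random tilt.

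Finally, the tilted density tends to $c_0$ as $\varepsilon\to0$. Since $c_0$ is arbitrary, each of these closed sets has empty interior. ∎

### A.4. Proof of Theorem 9

By continuity and full support, $\sum_aq_a=\sum_b\tilde q_b$ everywhere.

**Step 1: The responses agree.** If $\Phi_a=\Phi_b$ on a nonempty open set, then $v_a=v_b$ there, so $a=b$. Hence the points $w$ at which $\Phi_1(w),\dots,\Phi_K(w)$ are distinct form a dense set.

Fix such a $w$ and a group $a$. Put $\mathcal U=\{\Phi_1(w),\dots,\Phi_K(w)\}$ and $u=\Phi_a(w)$. Every $\delta\in\mathfrak D(\{w\},\mathcal U,u)$ kills $q_e$ for $e\ne a$, so

$$\pi_aJ_a\,(\delta\hat c_u)\circ\Psi_a=\sum_b\delta\tilde q_b. \tag{7}$$

Expand $\delta\tilde q_b$ by (5). The first term is $\tilde J_b$ times a series killed by $\tilde\xi_b$. By Assumption 5, each $\tilde\psi_{b,i}$ omits some coordinate. Then $\delta\tilde\psi_{b,i}$ and its derivatives omit the same coordinate, so all the other terms are $a$-negligible.

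If no $\tilde v_b$ had the same series as $v_a$, then (6) would make the first terms $a$-negligible too. By (7), this would contradict Lemmas 16 and 17. Lemma 13 now shows that $\widetilde{\mathcal M}$ has $K$ groups and that, after relabelling, $\tilde v_a=v_a$ everywhere.

It follows that $\tilde\Phi_a$ is constant along each curve $z\mapsto(z,F_a(z,u))$. Thus $\tilde\Phi_a=\tau_a\circ\Phi_a$ for a diffeomorphism $\tau_a$ of $\mathbb R^n$. By (2), the differences $d_a=\tilde q_a-q_a$ satisfy

$$\xi_a(d_a/J_a)=0,\qquad\sum_ad_a=0. \tag{8}$$

**Step 2: The counterfactual maps and proportions agree.** Fix $a\ne b$. Write $\tilde T=\tilde T_{ab}$ and $\tilde T^*g=(\det D\tilde T)\,g\circ\tilde T$. All groups of $\widetilde{\mathcal M}$ share one noise law, so $\tilde q_a/\tilde\pi_a=\tilde T^*\tilde q_b/\tilde\pi_b$. With (8), this becomes

$$\frac{q_a}{\tilde\pi_a}-\frac{\tilde T^*q_b}{\tilde\pi_b}=\frac1{\tilde\pi_a}\sum_{e\ne a}d_e-\frac1{\tilde\pi_b}\sum_{e\ne b}\tilde T^*d_e. \tag{9}$$

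Fix any $w$, and put $w'=\tilde T(w)$, $u=\Phi_a(w)$ and $u'=\Phi_b(w')$. Let $\delta$ range over $\mathfrak D(\{w,w'\},\{u,u'\},u)$. Let $\Theta$ be the series of $\tilde T-w'$ at $w$. Then $\tilde\Psi_b\circ\Theta=\tilde\Psi_a$, where $\tilde\Psi_b$ is expanded at $w'$. We make three observations.

*First, if $y(\delta)$ is $b$-negligible at $w'$, then $y(\delta)\circ\Theta$ is $a$-negligible at $w$.* Pull back each field $\eta'$ to the field $\eta$ defined by $\eta(g\circ\Theta)=(\eta'g)\circ\Theta$. Then $\eta\tilde\Psi_a=(\eta'\tilde\Psi_b)\circ\Theta$. Since $\tilde\Phi_e=\tau_e\circ\Phi_e$, a field kills $\tilde\Psi_e$ exactly when it kills $\Psi_e$. So $b$-transverse fields pull back to $a$-transverse fields.

*Second, for any fixed smooth $g$, the family*

$$\delta(\tilde T^*g)-(\det D\Theta)\,(\delta g)\circ\Theta$$

*is $a$-negligible.* The $z$-component of $\Theta$ is $t_0$, which $\delta$ kills. For the remaining components, (4) gives

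$$\delta\Theta_x=(D_x\tilde\Psi_b\circ\Theta)^{-1}\big(\delta\tilde\Psi_a-(\delta\tilde\Psi_b)\circ\Theta\big).$$

Hence $\delta\Theta$ and its first derivatives are combinations, with fixed coefficients, of series $h(\delta)$ and $h(\delta)\circ\Theta$ in which $h(\delta)$ omits a fixed coordinate. They are therefore $a$-negligible, by the first observation. The claim follows from (4) and the Leibniz rule.

*Third, $\delta$ applied to the right side of (9) is $a$-negligible.* At both $w$ and $w'$, $\delta$ kills the coefficients of $J_e$ and $\xi_e$. By (8), $\delta d_e$ is thus $J_e$ times a series killed by $\xi_e$. It is $a$-negligible at $w$ if $e\neq a$, and $b$-negligible at $w'$ if $e\ne b$. Now apply the first two observations.

Suppose that $u'\ne u$. Then $\delta q_b=0$ at $w'$, so $\delta(\tilde T^*q_b)$ is $a$-negligible. By (9), so is $\delta q_a=\pi_aJ_a(\delta\hat c_u)\circ\Psi_a$. This contradicts Lemmas 16 and 17. Hence $\Phi_b(\tilde Tw)=\Phi_a(w)$ for every $w$, which means $\tilde T_{ab}=T_{ab}$.

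The left side of (9) now equals

$$\Big(\frac{\pi_a}{\tilde\pi_a}-\frac{\pi_b}{\tilde\pi_b}\Big)J_a\,(c\circ\Phi_a).$$

By the third observation and Lemmas 16 and 17, the constant factor is zero. So $\tilde\pi$ is proportional to $\pi$, and the two are equal. This proves (i).

**Step 3: The group densities agree.** We must show that $d_a=0$ in each case of (ii). By (i), $d_a/\pi_a=T_{ab}^*d_b/\pi_b$. Hence $\|d_a(z,\cdot)\|_{L^1}=\pi_aM(z)$ for a finite $M(z)$ that does not depend on $a$.

If some $\pi_a>1/2$, then $\sum_ed_e=0$ gives $\pi_aM\le(1-\pi_a)M$. So $M=0$.

If $K=2$, only the case $\pi_1=\pi_2$ remains. Then $|d_1|=T_{12}^*|d_2|=T_{12}^*|d_1|$. Apply Lemma 14 for each $z$. By continuity, $T_{12}$ is the identity on the open set $\{d_1\ne0\}$, so $\Phi_1=\Phi_2$ there. As noted in Step 1, this set must be empty.

If the $v_a$ are constant, then $d_a(z,x)=d_a(0,x-zv_a)$. Taking Fourier transforms in $x$ gives

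$$\sum_a\hat d_a(0,\omega)\,e^{-\mathrm i z\,v_a\cdot\omega}=0\qquad\text{for all } z.$$

For almost every $\omega$, the numbers $v_a\cdot\omega$ are distinct, so every coefficient vanishes. Hence $d_a=0$. ∎

### A.5. Proofs of Theorem 10 and Corollary 11

**Proof of Theorem 10** The law of $(W,T_{AA'}W)$ is symmetric, and its support is

$$\Gamma=\{(w,T_{ab}w):w\in\mathbb R^{n+1},\ 1\le a,b\le K\}.$$

By polarisation, this law is determined by the law of $W$ and the scores $\mathrm{UF}(h)$ for bounded $h$. It therefore suffices to construct an observationally equivalent model with a different $\Gamma$.

*Equal responses.* In this case $\xi_a\Phi_1=0$ for all $a$, so

$$\tilde U:=\Phi_1(W)=\Phi_1(0,F_A(0,U)).$$

This variable is independent of $Z$ and has a smooth positive density. Use it as the noise, give every group the mechanisms of group 1, and draw a new independent attribute. The law of $W$ is unchanged, and $\Gamma$ becomes the diagonal.

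*Assumption 5 fails.* Choose $w\neq w'=T_{ab}w$. Exchanging the two if necessary, assume that $w'$ is lexicographically larger. Each $\Phi_e(z,\cdot)$ strictly preserves the lexicographic order. So $u^*=\max_e\Phi_e(w')$ differs from every $\Phi_e(w)$. Choose a smooth, compactly supported $g\ge0$ that is positive at $u^*$ and zero at every $\Phi_e(w)$.

For small $\epsilon>0$, the function $c+\epsilon\,\partial_{u_n}g$ is a positive density. Using it as the noise density changes $p$ to

$$p'=p+\epsilon\,\partial_{x_n}G,\qquad G=\sum_e\pi_e\Big(\prod_{i<n}\partial_{x_i}\varphi_{e,i}\Big)\,g\circ\Phi_e.$$

Write $y=(z,x_1,\dots,x_{n-1})$, and define $S(y,x_n)$ by

$$\int_{x_n}^{S(y,x_n)}p(y,s)\,ds=\epsilon\,G(y,x_n).$$

For fixed $y$, the positive functions $p(y,\cdot)$ and $p'(y,\cdot)$ agree outside a bounded interval and have equal mass on it. So $S(y,\cdot)$ exists, is unique, and is the identity outside that interval. The implicit function theorem shows that $S$ is smooth, and differentiation gives $p(y,S)\,\partial_{x_n}S=p'$.

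Now use the new noise density, and replace $f_{e,n}(u_n,y)$ by $S(y,f_{e,n}(u_n,y))$. This respects the graph, because all of $y$ are parents of $X_n$ and $S$ does not depend on $e$. It also restores the observed density $p$.

The new counterfactual maps are $\hat S\circ T_{ee'}\circ\hat S^{-1}$, where $\hat S(y,x_n)=(y,S(y,x_n))$. Since $G(w)=0<G(w')$, we have $\hat Sw=w$ and $\hat Sw'\ne w'$. Also, $\hat Sw'\to w'$ as $\epsilon\to0$. For small $\epsilon$, the point $\hat Sw'$ therefore lies outside the finite set $\{T_{ee'}w\}$. So $(w,\hat Sw')$ belongs to the new $\Gamma$ but not to the old one. ∎

**Proof of Corollary 11** Solving $\xi_a\Phi_a=0$ recursively gives

$$v_{a,i}=\sum_{\text{paths }Z\to\cdots\to X_i}\ \ \prod_{\text{edges }j\to l\text{ of the path}}\Big(-\frac{\partial_j\varphi_{a,l}}{\partial_l\varphi_{a,l}}\Big). \tag{10}$$

If (b) fails, every mechanism appearing in (10) is shared by all groups, so the responses coincide. If (a) fails, so does Assumption 5. In both cases Theorem 10 applies.

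If both conditions hold, let $X_i$ be a child of $A$ that descends from $Z$. Then $v_{a,i}$ is a nonzero rational function of the first derivatives of the $\varphi_{a,l}$. It depends on derivatives of $\varphi_{a,i}$, which do not occur in $v_{b,i}$ for $b\ne a$. Outside a proper algebraic set, the vectors $0,v_1(0),\dots,v_K(0)$ are thus distinct. For real-analytic mechanisms, this implies Assumption 6. ∎

### A.6. Proof of Theorem 12

Give the local parameters complex values $\theta$ that are algebraically independent over $\mathbb Q$. They define formal series $\Psi_a$, $\rho_a$, $q_a=J_a(\rho_a\circ\Psi_a)$ and $p=\sum_aq_a$, where $\rho_a$ plays the role of $\pi_ac$. Let $X_i$ be a child of $A$ that descends from $Z$. By (10), the series $v_{a,i}$ are nonzero and pairwise distinct.

Let $\mathbb L\subset\mathbb C$ be the field generated by the coefficients of $p$, and let $\chi$ be an automorphism of $\mathbb C$ that fixes $\mathbb L$ pointwise. The parameters $\chi(\theta)$ define a second formal model on the same graph, with $\tilde q_a=\chi(q_a)$ and the same $p$. We claim that the $\tilde q_a$ are a permutation of the $q_a$.

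Fix $a$. By algebraic independence, a derivation can change $\rho_a$ arbitrarily while killing all other parameters. The argument following (7) then gives a $b$ with $\tilde v_b=v_a$. Relabel so that $\tilde v_a=v_a$ for all $a$. Now $\tilde\Psi_a$ is killed by $\xi_a$, so it is a series in $\Psi_a$. Hence there are series $r_a$ with

$$d_a:=\tilde q_a-q_a=J_a\,(r_a\circ\Psi_a),\qquad \sum_ad_a=0 .$$

Suppose that $d_a\ne0$. Let $\mathcal B$ be the algebra of series in the variables corresponding to $X_i$ and $\mathrm{Pa}_i$. For any $h\in\mathcal B$ without constant term, choose $\delta$ with $\delta\psi_{a,i}=h$ that kills all other parameters. This is possible because the mechanism of $X_i$ is not shared between groups. Applying (5) to $\sum_ed_e=0$ gives

$$\frac{d_a}{\partial_i\psi_{a,i}}\,\partial_ih+J_a\,(\partial_ir_a\circ\Psi_a)\,h=-\sum_eJ_e\,(\delta r_e)\circ\Psi_e .$$

Each $(\delta r_e)\circ\Psi_e$ is killed by $\xi_e$. Lemma 15 with $\psi=t_i$ yields

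$$\frac{d_a}{\partial_i\psi_{a,i}}\prod_ev_{e,i}=0,$$

which is impossible in an integral domain. This proves the claim.

The elementary symmetric functions of the constant terms $q_1(0),\dots,q_K(0)$ are therefore fixed by every such $\chi$. They must lie in $\mathbb L$, since any element outside $\mathbb L$ is moved by some automorphism of $\mathbb C$ over $\mathbb L$. Writing them over a common denominator gives (3) at $\theta$, with $C_K[p]\neq0$. Both sides of (3) are polynomials in $\theta$ and $y$ with rational coefficients. By algebraic independence, (3) is a polynomial identity. It therefore holds for the local parameters of every model at every point.

*(i)* Take the polynomial $C_K[p]\prod_{a<b}(q_a(0)-q_b(0))$, which is nonzero at $\theta$. It does not vanish on all actual models either. Indeed, take a model in which the $\Phi_a(w)$ are distinct. Small perturbations of the mechanisms near $w$, and of $c$ near the $\Phi_a(w)$, move any finitely many local parameters over an open set.

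*(ii)* By analyticity, the regular points form a dense open set, and the $q_a$ have pairwise distinct Taylor series everywhere. Apply (3) to both models. Near each regular point, the $\tilde q_a$ equal the $q_a$ under a fixed permutation. Lemma 13 gives $\tilde q_a=q_a$ after a global relabelling, and integration gives $\tilde\pi_a=\pi_a$. For each $z$, the increasing triangular map induced by $\tilde T_{ab}^{-1}\circ T_{ab}$ then preserves the measure $q_a(z,x)\,dx$. By Lemma 14 and continuity, it is the identity.

*(iii)* Use a smooth, compactly supported kernel of order $s$ and bandwidth $\ell$ to estimate the densities of $W$ and $Z$. At $w$, the estimated derivatives up to order $N$ have bias $O(\ell^s)$ and variance $O(m^{-1}\ell^{-2N-n-1})$. Balancing the two estimates the derivatives of $p$ at rate $m^{-s/(2s+2N+n+1)}$, where $s$ is arbitrary. Simple roots depend smoothly on the coefficients of a polynomial whose leading coefficient is nonzero. The real parts of the estimated roots of (3), divided by the estimate of $p(w)$, therefore converge at the same rate to the numbers $q_a(w)/p(w)=P(A=a\mid W=w)$. ∎
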